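\documentclass[11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\textbf{Optimal relaxed portfolio strategies for power utility}}\\[4mm]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{4mm}

A relaxed investor may trade at arbitrary stopping times, but only $1/h$ times per unit of time in the long run. We determine what this budget costs an investor with power utility. The budget may be imposed in the mean, on every path, or through an exponential moment. In all three cases we express the optimal long-run rate through the values of unconstrained problems with a fee per trade, and we show that it is attained. Under an exponential budget, the multiplier changes the investor's risk aversion as well as the fee. Under a budget in the mean, an investor with relative risk aversion above one earns the minimum of her unconstrained rate and the constrained growth rate of the logarithmic investor. These results hold for long-only portfolios of finitely many assets with proportional transaction costs, if the log-prices form a L\'evy process with a Gaussian part and all exponential moments. In the Black--Scholes market with one stock we also show that, when the budget binds, a constant boundary strategy can be optimal only for logarithmic utility with a budget in the mean.
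\vspace{.8cm}

Key Words: portfolio optimization; power utility; trading budget; impulse control; constrained risk-sensitive control; transaction costs\\[2mm]

AMS subject classification: 49N25, 93E20, 91G10, 60F10

\section{Introduction}

In the Black--Scholes market, an investor with power utility should hold a constant fraction of her wealth in the stock \cite{Merton}. Over long horizons her performance is measured by the equivalent safe rate
\[
\liminf_{T\to\infty}\;-\frac1{\theta T}\log \E\big[X_T^{-\theta}\big],
\]
where $X_T$ is her wealth and $1+\theta$ her relative risk aversion. The case $\theta=0$ is understood as the expected logarithmic growth rate. A constant fraction cannot be maintained with finitely many trades, and there are two standard remedies.

The first is to ration the trades. Rogers \cite{Rogers} allows trading at the multiples of some $h>0$. Christensen and Wittlinger \cite{CW} allow arbitrary stopping times and only require that the number $N_T$ of trades up to time $T$ satisfies $\limsup_T\E[N_T]/T\le 1/h$. For one stock and $\theta=0$ they find the optimal growth rate $V^o(h)$, which is attained by a constant boundary strategy. For several assets, the trade-off between tracking error and expected number of trades is known in the high-frequency limit \cite{AF}.

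The second remedy is to charge a fee, so that each trade multiplies the wealth by $e^{-c}$. See \cite{MP,IS} for $\theta=0$, and \cite{BP} for risk-sensitive impulse control of portfolios. A recent treatment of the risk-sensitive problem with proportional costs and L\'evy log-prices is \cite{JS}. We write $\Lambda(\theta,c)$ for the optimal rate with fee $c$ and no budget. For $\theta=0$ the two remedies are equivalent. The fee is a Lagrange multiplier, and the solution in \cite{CW} amounts to $V^o(h)=\min_{c\ge0}\{\Lambda(0,c)+c/h\}$.

We ask what becomes of this equivalence for $\theta\ne0$. The difficulty is that $\E[X_T^{-\theta}]$ is determined by exponentially unlikely paths, about which the mean number of trades says nothing. One therefore has to specify how strictly the budget is meant. We require
\begin{equation}\label{eq:budget}
\limsup_{T\to\infty}\frac1{\kappa T}\log\E\big[e^{\kappa N_T}\big]\le\frac1h ,
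\end{equation}
so that an excess of $\delta T$ trades has probability at most $e^{-\kappa\delta T+o(T)}$. The limiting case $\kappa=0$ is the budget of \cite{CW}, and $\kappa=\infty$ is a budget on every path.

For the long-only L\'evy market of Section \ref{sec:merton}, our main result is that the optimal rate equals
\begin{equation}\label{eq:main}
V(\theta,\kappa,h)=\min_{c\ge0,\ \theta c>-\kappa}\left\{\Lambda\Big(\frac{\theta}{1+\theta c/\kappa},\,c\Big)+\frac ch\right\},\qquad 0<\kappa\le\infty .
\end{equation}
The multiplier thus enters twice: it is the fee, and it adds $c/\kappa$ to the risk tolerance $1/\theta$. For the budget in the mean we obtain
\begin{equation}\label{eq:mean}
V(\theta,0,h)=\begin{cases}\min\{\Lambda(\theta,0),\,V^o(h)\},&\theta\ge0,\\ \Lambda(\theta,0),&\theta<0.\end{cases}
\end{equation}
So an investor with $\theta>0$ loses the larger of the amounts that her risk aversion and the budget would cost separately. The two losses do not add up.

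The inequality ``$\le$'' in \eqref{eq:main} is H\"older's inequality, known in risk sharing as the addition of risk tolerances \cite{BEK}. The point is that it is sharp. In the model of \cite{CW} it is strict for every constant boundary strategy whenever the budget binds. Equality is reached by strategies that keep revising their fee and their risk aversion in the light of past gains and past trades.

The closest work on constrained problems that we know is \cite{Borkar}. There a finite Markov decision problem with a risk-sensitive cost and a risk-sensitive constraint is related, by linear programming, to unconstrained problems indexed by a multiplier. See also \cite{KBKH} for discounted and finite-horizon criteria. These settings do not cover ours, and we are not aware of an earlier version of \eqref{eq:main} or \eqref{eq:mean} for trading budgets. Our construction for $\theta>0$ is a multiplicative form of Blackwell's approachability argument \cite{Blackwell}. It uses an exponential smoothing of the maximum, as in the design of importance sampling schemes in \cite{DW}. For $\theta<0$ we use Cram\'er's change of measure.

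Section \ref{sec:merton} describes the market and the problem without a budget. Section \ref{sec:main} contains a Verification Theorem, the proof of \eqref{eq:main} and \eqref{eq:mean}, the result on constant boundary strategies, and an explicit example. In Section \ref{sec:num} we compare several investors. All results concern long-run rates, and we claim no speed of convergence in $T$.

\section{The Merton problem with power utility}\label{sec:merton}

\subsection{Market and strategies}

There are $d+1$ assets with prices $S^i=\exp(L^i)$, $i=0,\dots,d$. Throughout, $L$ is a L\'evy process with a nonzero, possibly degenerate, Gaussian part, and $\E e^{s|L_1|}<\infty$ for all $s$. The filtration $(\mathcal F_t)$ is the augmented filtration of $L$.

A strategy $K=(\tau_n,\eta_n)_{n\ge0}$ consists of stopping times $0=\tau_0\le\tau_1\le\dots\nearrow\infty$, strictly increasing while finite, and $\mathcal F_{\tau_n}$-measurable vectors $\eta_n$ of positive weights with sum one. At time $\tau_n$ the current weights $\pi_{\tau_n}$ are changed to $\eta_n$, and in between the shares are held. The initial wealth is $X_0=1$. The trade at $\tau_n$, $n\ge1$, multiplies the wealth by $\exp\Gamma(\pi_{\tau_n},\eta_n)$, where $\Gamma$ is a Borel function with values in a bounded interval $[-\bar\Gamma,0]$. We put
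\[
G_T=\log X_T,\qquad N_T=|\{n\ge1:\tau_n\le T\}|.
\]
The model of \cite{CW}, which we call the \emph{one-stock model}, has $d=1$, $L^0=0$ and $L^1_t=(\mu-\sigma^2/2)t+\sigma W_t$. In terms of the stock weight and a cost rate $\gamma\in[0,1)$, its cost function is
\[
\Gamma(x,y)=\log\frac{1-\gamma x}{1-\gamma y}\quad(y<x),\qquad \Gamma(x,y)=\log\frac{1+\gamma x}{1+\gamma y}\quad(y\ge x).
\]

Let $G^\circ_T\ge G_T$ be the log-wealth without the terms $\Gamma$. The weights are bounded, and a jump $z$ of $L$ changes $G^\circ$ by at most $|z|$. By It\^o's formula there is, for each $s\in\R$, a constant $C_s\ge0$ such that $\exp(sG_t^\circ-C_st)$ is a supermartingale for every strategy. Hence
\begin{equation}\label{eq:moment}
\E\big[e^{s(G^\circ_T-G^\circ_\tau)}\,\big|\,\mathcal F_\tau\big]\le e^{C_sT}\qquad\text{for all stopping times }\tau\le T .
\end{equation}

\subsection{Merton-investor with a fee per trade}

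For a random variable $Y$ let
\[
U_\theta(Y)=-\frac1\theta\log\E e^{-\theta Y},\qquad U_0(Y)=\E Y,\qquad U_{-\infty}(Y)=\esssup Y .
\]
This quantity is nonincreasing in $\theta$ and additive over independent summands. For $\theta\in\R$ and $c\ge0$ define
\[
\Lambda(\theta,c)=\sup_K\;\liminf_{T\to\infty}\frac1T\,U_\theta(G_T-cN_T).
\]
The function $\Lambda$ is nonincreasing in both arguments. By \eqref{eq:moment}, $|U_\theta(G^\circ_T)|/T$ is bounded uniformly in $K$, in $T$ and in $\theta$ from a bounded set. Since $G_T\le G_T^\circ$ and the investor may refrain from trading, $\Lambda$ is bounded for bounded $\theta$, uniformly in $c$.

\section{The optimal relaxed investor with power utility}\label{sec:main}

For $\theta\in\R$, $\kappa\in[0,\infty]$ and a strategy $K$ put
\[
r_\theta(K)=\liminf_{T\to\infty}\frac1TU_\theta(G_T),\qquad n_\kappa(K)=\limsup_{T\to\infty}\frac1TU_{-\kappa}(N_T).
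\]
Given $h>0$, we call $K$ \emph{admissible} if $n_\kappa(K)\le1/h$. This is the budget \eqref{eq:budget}. We want to find
\[
V(\theta,\kappa,h)=\sup\{r_\theta(K):K\text{ admissible}\}.
\]
We write $V^o(h)=V(0,0,h)$, which in the one-stock model is the value studied in \cite{CW}. For $\kappa>0$ let
\[
\theta_c=\frac{\theta}{1+\theta c/\kappa},\qquad
D(\theta,\kappa,h)=\inf_{c\ge0,\ \theta c>-\kappa}\Big\{\Lambda(\theta_c,c)+\frac ch\Big\},
\]
with $1/\infty=0$. Always $\theta_c\le\theta$. The function $D$ is finite and concave in $1/h$, hence continuous in $h$.

\subsection{Block strategies}

A \emph{block} is a strategy together with a length $T\in\N$ such that $N_T$ is bounded. Its gain and its count are
\[
\hat G=G_T-\bar\Gamma,\qquad \hat N=N_T+1 .
\]
Both have all exponential moments, by \eqref{eq:moment}. A block without trades is called \emph{idle}.

Blocks can be played in succession, each on the increments of $L$ after its starting time. At the end of a block we trade to the initial weights of the next one. This replaces any trade that the block itself makes at that moment. The terms $-\bar\Gamma$ and $+1$ pay for this trade. Thus a finite succession of blocks is again a block. Its gain is at least the sum of the gains, and its count is at most the sum of the counts.

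\begin{lemma}\label{lem:fee}
$\Lambda(\theta,c)$ is the supremum of $U_\theta(\hat G-c\hat N)/T$ over all blocks. In particular, $\Lambda$ is lower semicontinuous, and the infimum defining $D$ is attained.
\end{lemma}

\begin{proof}
Repeating a block forever gives ``$\ge$'', because the repetitions are independent and the last, incomplete one contributes a bounded amount.

Conversely, let $\lambda<\Lambda(\theta,c)$. Choose $K$ and $T\in\N$ such that $Y=G_T-cN_T$ satisfies $U_\theta(Y)-c-\bar\Gamma>\lambda T$. Let $Y_m$ be the same variable for the strategy that stops trading after $\tau_m$. Then $Y_m=Y$ on $\{\tau_m\ge T\}$, and it suffices to show $\liminf_m U_\theta(Y_m)\ge U_\theta(Y)$.

For $\theta<0$ this is Fatou's lemma. For $\theta=0$, the parts $G_T^\circ$ converge in $L^1$ by \eqref{eq:moment}, and omitting trades does not increase the costs. For $\theta>0$, condition on $\mathcal F_{\tau_m\wedge T}$. Apply \eqref{eq:moment} with $s=-\theta$ to the truncated strategy, and with $s=\theta$ and Jensen's inequality to $K$. This gives
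\[
\E[e^{-\theta Y_m};\tau_m<T]\le e^{(C_\theta+C_{-\theta})T}\,\E[e^{-\theta Y};\tau_m<T]\longrightarrow0,
\]
which proves the first claim.

For each block, $U_\theta(\hat G-c\hat N)$ is continuous in $(\theta,c)$, so $\Lambda$ is lower semicontinuous. It remains to see that $\Lambda(\theta_c,c)+c/h\to\infty$ at the upper end of the range of $c$. If the range is unbounded, this follows from the boundedness of $\Lambda$. Otherwise $\theta_c\to-\infty$. Buying and holding gives $\Lambda(\theta_c,c)\ge U_{\theta_c}(L^i_1)$, which tends to infinity if $L^i$ has a Gaussian part.
\end{proof}

Call a block \emph{feasible} if $U_{-\kappa}(\hat N)\le T/h$. Long idle blocks are feasible. Let $\hat V(\theta,\kappa,h)$ be the supremum of $U_\theta(\hat G)/T$ over the feasible blocks. It is nonincreasing in $\theta$ and in $\kappa$.

\begin{lemma}\label{lem:paste}
There is a strategy $K$ with $r_\theta(K)\ge\hat V(\theta,\kappa,h)$ and $U_{-\kappa}(N_t)\le t/h$ for all $t\ge0$.
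\end{lemma}

\begin{proof}
Take feasible blocks of lengths $T_i$ whose ratios $U_\theta(\hat G)/T_i$ tend to $\hat V$. Stage $i$ consists of an idle block of length $T_i+\lceil h\rceil$, followed by $m_i$ repetitions of the $i$-th block. All these blocks are independent. The idle block leaves at least $T_i/h$ of the budget unused. This covers an incomplete block of stage $i$, so $U_{-\kappa}(N_t)\le t/h$ for all $t$.

By \eqref{eq:moment} there is a constant $M_i$, independent of $m_i$, that bounds the lengths and the absolute contributions to $U_\theta$ of the idle block and of an incomplete block of stage $i$. Choose $m_iT_i\ge iM_{i+1}$. Then all such terms up to time $t$ sum to $o(t)$, and so $r_\theta(K)\ge\hat V$.
\end{proof}

\subsection{Verification Theorem}

Part (b) of the next theorem is the central step. It says that two exponential moments can be controlled together as soon as each of their geometric means can be controlled separately.

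\begin{theorem}\label{thm:ver}
\begin{enumerate}[(a)]
\item If $0<\kappa\le\infty$, then $V(\theta,\kappa,h)\le D(\theta,\kappa,h)$. Moreover, $V^o(h)\le D(0,\infty,h)$.
\item Let $\theta>0$, $0<\kappa<\infty$ and $r\in\R$. For a block put
\[
Y^1=-\theta(\hat G-rT),\qquad Y^2=\kappa(\hat N-T/h).
\]
Suppose that for every $w\in[0,1]$ some block satisfies
\begin{equation}\label{eq:geo}
\E\exp\big(wY^1+(1-w)Y^2\big)<1 .
\end{equation}
Then there is a block with $\E e^{Y^1}\le1$ and $\E e^{Y^2}\le1$. In particular, $\hat V(\theta,\kappa,h)\ge r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $K$ be admissible and $T$ large, and write $G=G_T$, $N=N_T$. We claim that
\begin{equation}\label{eq:holder}
U_\theta(G)\le U_{\theta_c}(G-cN)+c\,U_{-\kappa}(N).
\end{equation}
This is immediate for $\kappa=\infty$. For $\theta=0$ it follows from $\E N\le U_{-\kappa}(N)$, and it then holds for $\kappa=0$ too, with $\theta_c=0$. In the other cases it is H\"older's inequality, applied to
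\begin{align*}
e^{-\theta_c(G-cN)}&=(e^{-\theta G})^{w}(e^{\kappa N})^{1-w}, & w&=\theta_c/\theta, &&\text{if }\theta>0,\\
e^{-\theta G}&=(e^{-\theta_c(G-cN)})^{w}(e^{\kappa N})^{1-w}, & w&=\theta/\theta_c, &&\text{if }\theta<0 .
\end{align*}
Dividing \eqref{eq:holder} by $T$ and letting $T\to\infty$ gives $r_\theta(K)\le\Lambda(\theta_c,c)+c\,n_\kappa(K)$.

(b) The left side of \eqref{eq:geo} is continuous in $w$. By compactness, finitely many blocks $j=1,\dots,J$ suffice for all $w$. Repeating a block preserves \eqref{eq:geo}, so we may assume that they have the same length. Put
\[
q_j(w,\varepsilon)=\E\Big[\big(we^{\varepsilon Y_j^1}+(1-w)e^{\varepsilon Y_j^2}\big)^{1/\varepsilon}\Big].
\]
The integrand is at most $e^{Y_j^1}+e^{Y_j^2}$, and it decreases to $\exp(wY_j^1+(1-w)Y_j^2)$ as $\varepsilon\downarrow0$. By Dini's theorem the expectations converge uniformly in $w$. Hence there are $\varepsilon>0$ and $q<1$ with $\min_jq_j(w,\varepsilon)\le q$ for all $w$.

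Play these blocks in succession by the following rule. Let $A^1_k,A^2_k$ be the sums of the variables $Y^1,Y^2$ over the first $k$ blocks, and set
\begin{equation}\label{eq:rule}
w_k=\frac{e^{\varepsilon A_k^1}}{e^{\varepsilon A_k^1}+e^{\varepsilon A_k^2}},\qquad F_k=\big(e^{\varepsilon A_k^1}+e^{\varepsilon A_k^2}\big)^{1/\varepsilon}.
\end{equation}
As the next block take the first $j$ with $q_j(w_k,\varepsilon)\le q$. Then
\[
F_{k+1}/F_k=\big(w_ke^{\varepsilon Y_j^1}+(1-w_k)e^{\varepsilon Y_j^2}\big)^{1/\varepsilon}
\]
has conditional mean at most $q$ given the past. Therefore $\E e^{A_k^i}\le\E F_k\le2^{1/\varepsilon}q^k$ for $i=1,2$. For large $k$ this is at most one, and the first $k$ blocks together form the required block.
\end{proof}

\subsection{Existence of a solution}

\begin{lemma}\label{lem:pos}
If $\theta\ge0$ and $0<\kappa\le\infty$, then $\hat V(\theta,\kappa,h)\ge D(\theta,\kappa,h)$. Moreover,
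\begin{equation}\label{eq:limit}
\lim_{\theta\downarrow0}D(\theta,\infty,h)=D(0,\infty,h).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case $\theta>0$, $\kappa<\infty$.} Let $r<D(\theta,\kappa,h)$. For $w\in(0,1]$ put $c=(1-w)\kappa/(w\theta)$. Then $\theta_c=w\theta$ and
\[
wY^1+(1-w)Y^2=-\theta_c\big(\hat G-c\hat N-(r-c/h)T\big).
\]
Since $\Lambda(\theta_c,c)>r-c/h$, Lemma \ref{lem:fee} provides a block with \eqref{eq:geo}. For $w=0$ take an idle block of length greater than $h$. Now Theorem \ref{thm:ver}(b) applies.

\emph{Case $\theta>0$, $\kappa=\infty$.} Let $r<D(\theta,\infty,h)$. Choose $h'>h$ with $r<D(\theta,\infty,h')$, put $\delta=1/h-1/h'$, and fix a finite $\kappa'>0$ so large that
\[
\tfrac12C_{-2\theta}+\theta\bar\Gamma/h-\tfrac12\kappa'\delta\le-\theta r .
\]
We have $D(\theta,\kappa',h')\ge D(\theta,\infty,h')$ because $\theta_c\le\theta$. The first case gives a block with
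\[
\E e^{-\theta\hat G}\le e^{-\theta rT},\qquad \E e^{\kappa'\hat N}\le e^{\kappa'T/h'} .
\]
By repetition, $T$ can be made arbitrarily large. Omit all trades after the first $\lfloor T/h\rfloor-1$. The new block has count at most $T/h$. Its gain $\hat G'$ differs from $\hat G$ only on $A=\{\hat N>T/h\}$, and $\Prob(A)\le e^{-\kappa'\delta T}$. By the Cauchy--Schwarz inequality and \eqref{eq:moment},
\[
\E[e^{-\theta\hat G'};A]\le e^{\theta\bar\Gamma T/h}\,e^{C_{-2\theta}T/2}\,e^{-\kappa'\delta T/2}\le e^{-\theta rT}.
\]
Thus $U_\theta(\hat G')\ge rT-\theta^{-1}\log2$, and $\hat V(\theta,\infty,h)\ge r$.

\emph{Case $\theta=0$.} The minimizers in $D(\theta',\infty,h)$ stay bounded as $\theta'\downarrow0$. So \eqref{eq:limit} follows from the monotonicity and lower semicontinuity of $\Lambda$. For every $\theta'>0$ we have $\hat V(0,\kappa,h)\ge\hat V(\theta',\infty,h)\ge D(\theta',\infty,h)$. Since $D(0,\kappa,h)=D(0,\infty,h)$, the claim follows.
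\end{proof}

For $\theta<0$ the investor can concentrate on one favourable scenario and stop trading once the market leaves it.

\begin{lemma}\label{lem:neg}
If $\theta<0$ and $0<\kappa\le\infty$, then $\hat V(\theta,\kappa,h)\ge D(\theta,\kappa,h)$.
\end{lemma}

\begin{proof}
Put $p=-\theta$. Let $r<D(\theta,\kappa,h)$, and choose $h'>h$ with $r<D(\theta,\kappa,h')$.

\emph{Step 1: choice of the scenario.} Consider a block, a probability $Q\ll\Prob$ on $\mathcal F_T$ under which $\hat G$ and $Z=\log(dQ/d\Prob)$ are integrable, and a number $H\ge\E_QZ$. Let $\mathcal C\subset\R^2$ be the closure of the set of all $(g,n)$ such that
\begin{equation}\label{eq:C}
gT\le\E_Q\hat G-H/p,\qquad nT\ge\E_Q\hat N-H/\kappa
\end{equation}
for some such triple. Playing blocks in succession under product measures shows that $\mathcal C$ is convex. By Jensen's inequality $\E_Q\hat G-H/p\le U_\theta(\hat G)$, so $g$ is bounded above on $\mathcal C$.

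We claim that $(r,1/h')\in\mathcal C$. Otherwise there are $u,v\in\R$ with
\[
\sup_{(g,n)\in\mathcal C}(ug-vn)<ur-v/h' .
\]
Since we may decrease $g$, increase $n$ and increase $H$, necessarily $u,v\ge0$ and $v/\kappa\le u/p$. As $g$ is bounded above, the strict inequality survives a small increase of $u$. We may therefore assume $u>0$ and $c:=v/u<\kappa/p$.

For an arbitrary block, take $Q$ with density proportional to $\exp(-\theta_c(\hat G-c\hat N))$, take $H=\E_QZ$, and take equality in \eqref{eq:C}. Because $1/\theta_c=-1/p+c/\kappa$, we get
\[
(g-cn)T=\E_Q[\hat G-c\hat N]+H/\theta_c=U_{\theta_c}(\hat G-c\hat N).
\]
Lemma \ref{lem:fee} then gives $\Lambda(\theta_c,c)+c/h'\le r$, a contradiction.

Hence, given $\varepsilon>0$, there are a triple and $\delta>0$ such that
\[
\E_Q\hat G-\delta-\frac{H+2\delta}{p}\ge(r-\varepsilon)T,\qquad
n^*:=\frac1T\Big(\E_Q\hat N+\delta-\frac H\kappa\Big)^+<\frac1h .
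\]

\emph{Step 2: the strategy.} A round consists of $m$ repetitions of this block. Let $A$ be the event that the averages of $\hat G$, $\hat N$ and $Z$ over the round are within $\delta$ of their $Q$-means. For large $m$ the law of large numbers gives $Q^{\otimes m}(A)\ge1/2$, and so
\[
\Prob(A)\ge\tfrac12e^{-m(H+\delta)}\ge e^{-m(H+2\delta)} .
\]
Since $L$ has a Gaussian part, $\mathcal F_{mT}$ has no atoms. We may thus shrink $A$ until $\Prob(A)=e^{-m(H+2\delta)}$.

Form a block of length $kmT$ by playing $k$ rounds, but making no further trades after the first round in which $A$ fails. Let $\hat G_k,\hat N_k$ be its gain and count. The event that all rounds succeed gives
\[
\E e^{p\hat G_k}\ge\Prob(A)^k\,e^{pkm(\E_Q\hat G-\delta)}\ge e^{p(r-\varepsilon)kmT}.
\]
If the initial run of successes has length $j$, then $\hat N_k\le jm(\E_Q\hat N+\delta)+M$, with $M$ independent of $j$ and $k$. This event has probability at most $\Prob(A)^j$. Hence $\hat N_k\le n^*kmT+M$ if $\kappa=\infty$, and
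\[
\E e^{\kappa\hat N_k}\le(k+1)\,e^{\kappa(n^*kmT+M)}\qquad\text{if }\kappa<\infty .
\]
In both cases the block is feasible for large $k$, and so $\hat V\ge r-\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:main}
In the market of Section \ref{sec:merton}, let $\theta\in\R$ and $h>0$.
\begin{enumerate}[(a)]
\item For $0<\kappa\le\infty$,
\[
V(\theta,\kappa,h)=\min_{c\ge0,\ \theta c>-\kappa}\Big\{\Lambda\Big(\frac{\theta}{1+\theta c/\kappa},c\Big)+\frac ch\Big\}.
\]
\item For every $\kappa\in[0,\infty]$, $V(0,\kappa,h)=V^o(h)=\min_{c\ge0}\{\Lambda(0,c)+c/h\}$.
\item $V(\theta,0,h)=\min\{\Lambda(\theta,0),V^o(h)\}$ for $\theta\ge0$, and $V(\theta,0,h)=\Lambda(\theta,0)$ for $\theta<0$.
\end{enumerate}
In each case there is an optimal strategy with $U_{-\kappa}(N_t)\le t/h$ for all $t\ge0$.
\end{theorem}

\begin{proof}
For $\kappa>0$ the preceding results give $D\le\hat V\le V\le D$, which is (a). Likewise, (b) follows from
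\[
D(0,\infty,h)\le\hat V(0,\kappa,h)\le V(0,\kappa,h)\le V^o(h)\le D(0,\infty,h).
\]

In (c), the bound $V\le\Lambda(\theta,0)$ is trivial. For $\theta\ge0$ we also have $V\le V^o(h)$, since $r_\theta\le r_0$. For the converse, note that $\hat V(\theta,0,h)\ge D(\theta,\kappa,h)$ for all $\kappa>0$. The minimizers $c$ in $D(\theta,\kappa,h)$ are bounded, so they converge to some $c_0$ along a sequence $\kappa\downarrow0$. We use lower semicontinuity along this sequence.

If $c_0=0$, then $\Lambda(\theta_c,c)\ge\Lambda(\theta,c)$ gives $\liminf D\ge\Lambda(\theta,0)$. For $\theta<0$ this is the only case, because $c<\kappa/|\theta|$. If $c_0>0$, then $\theta_c\to0$, and $\liminf D\ge\Lambda(0,c_0)+c_0/h\ge V^o(h)$. This proves (c).

We have shown $\hat V=V$ in all cases, so the strategy of Lemma \ref{lem:paste} is optimal.
\end{proof}

\begin{remark}
For $\theta>0$ and $0<\kappa<\infty$, the rule \eqref{eq:rule} has a simple reading. In each block the investor acts as if there were no budget, with fee $c=(\kappa/\theta)\exp(\varepsilon(A^2_k-A^1_k))$ and risk parameter $\theta_c$. When her wealth lags behind the target $e^{rt}$, she lowers the fee and becomes more risk averse. When her trades run ahead of the budget, she raises the fee and moves towards logarithmic utility.
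\end{remark}

The minimum in (c) switches abruptly between two regimes. Such a switch also occurs for small positive $\kappa$.

\begin{proposition}\label{prop:kink}
Let $\theta>0$, and suppose that $V^o(h_1)<\Lambda(\theta,0)<V^o(h_0)$ for some $h_0<h_1$. Then for every sufficiently small $\kappa>0$, the function $h\mapsto V(\theta,\kappa,h)$ fails to be differentiable at some point of $[h_0,h_1]$.
\end{proposition}

\begin{proof}
By \eqref{eq:limit} there is $\theta'\in(0,\theta)$ with $\Lambda(\theta',0)\ge D(\theta',\infty,h_0)>\Lambda(\theta,0)$. Put $\bar c=\kappa(1/\theta'-1/\theta)$, so that $\theta_{\bar c}=\theta'$. For small $\kappa$, lower semicontinuity gives
\[
\Lambda(\theta',\bar c)>\Lambda(\theta,0),\qquad \Lambda(\theta,\bar c)>V^o(h_1).
\]
By the first inequality, $\bar c$ is never a minimizer in \eqref{eq:main}. For $h=h_0$ all minimizers lie below $\bar c$, since any $c\ge\bar c$ gives at least $D(\theta',\infty,h_0)$. For $h=h_1$ they all lie above $\bar c$, since any $c\le\bar c$ gives at least $\Lambda(\theta,\bar c)$.

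The minima over $[0,\bar c]$ and over $[\bar c,\infty)$ are continuous in $h$, so they agree at some $h\in[h_0,h_1]$. At that point the concave function $1/h\mapsto V(\theta,\kappa,h)$ has two supporting lines with different slopes.
\end{proof}

\subsection{Constant boundary strategies}

In the one-stock model, a constant boundary strategy is given by $0<a<\alpha\le\beta<b<1$. The stock weight starts in $(a,b)$. It is reset to $\alpha$ when it hits $a$, and to $\beta$ when it hits $b$. These are the optimal strategies found in \cite{CW} for $\theta=\kappa=0$.

\begin{proposition}\label{prop:cb}
Consider the one-stock model with $(\theta,\kappa)\ne(0,0)$. Suppose that the budget binds, that is, $V(\theta,\kappa,h)<\Lambda(\theta,0)$. Then no constant boundary strategy is optimal.
\end{proposition}

\begin{proof}
Let $K$ be such a strategy. We first show that
\[
\Phi(s,u)=\lim_{T\to\infty}\frac1T\log\E e^{sG_T+uN_T}
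\]
exists and is strictly convex on $\R^2$. For a starting weight $x$ and $j\in\{a,b\}$ put
\[
m_j(x)=\E_x\big[e^{sG_{\tau_1}+u-\lambda\tau_1};\ \pi_{\tau_1}=j\big].
\]
Here $G_{\tau_1}$ is a bounded deterministic function of $x$ and $j$. Between trades, the log-odds of the weight form a Brownian motion with drift. So there is $\lambda_0<0$ such that each $m_j(x)$, $a<x<b$, decreases continuously from $\infty$ to $0$ as $\lambda$ runs through $(\lambda_0,\infty)$.

The positive $2\times2$ matrix $M(s,u,\lambda)$ with rows $(m_a(\alpha),m_b(\alpha))$ and $(m_a(\beta),m_b(\beta))$ therefore has Perron root one for exactly one $\lambda$. Let $(v_a,v_b)$ be a corresponding positive eigenvector. The function $v=v_am_a+v_bm_b$ is bounded away from $0$ and $\infty$, and $v(\alpha)=v_a$, $v(\beta)=v_b$. By the strong Markov property,
\[
R_t=\frac{v(\pi_{t+})}{v(\eta_0)}\,e^{sG_t+uN_t-\lambda t}
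\]
is a martingale up to each $\tau_n$. It is a true martingale, because $|G_t|\le C(1+N_t)$ and $N_t$ has all exponential moments. Hence $\Phi(s,u)$ exists and equals this $\lambda$.

Take two distinct points $(s_i,u_i)$, with values $\lambda_i$, eigenvectors $v^i$ and martingales $R^i$. Let $(s,u,\lambda)$ be their convex combination with weights $w,1-w\in(0,1)$, and let $\tilde v=(v^1)^w(v^2)^{1-w}$ componentwise. H\"older's inequality gives $M(s,u,\lambda)\tilde v\le\tilde v$. Equality in both rows requires $R^1_{\tau_1}=R^2_{\tau_1}$ almost surely, from both starting points $\alpha$ and $\beta$. On the loops $\alpha\to a\to\alpha$ and $\beta\to b\to\beta$ this reads
\[
(s_1-s_2)G_{\tau_1}+(u_1-u_2)=(\lambda_1-\lambda_2)\tau_1 .
\]
On each loop $\tau_1$ is not constant, so $\lambda_1=\lambda_2$. The values of $G_{\tau_1}$ on the two loops are
\[
\log\frac{(1-\alpha)(1+\gamma a)}{(1-a)(1+\gamma\alpha)}<0\qquad\text{and}\qquad\log\frac{(1-\beta)(1-\gamma b)}{(1-b)(1-\gamma\beta)}>0 .
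\]
This forces $(s_1,u_1)=(s_2,u_2)$, a contradiction. So the inequality is strict in one row, the Perron root is below one, and $\Phi(s,u)<\lambda$. This is strict convexity.

Now suppose that $K$ is admissible. Then $\kappa<\infty$, since $N_T$ is unbounded. If $\kappa>0$, let $c$ be a minimizer in \eqref{eq:main}. It is positive because the budget binds. For $\theta\ne0$, strict convexity of $\Phi$ makes \eqref{eq:holder} strict in the limit, so $r_\theta(K)<\Lambda(\theta_c,c)+c/h=V$. For $\theta=0$ it gives $n_0(K)\le n_{\kappa/2}(K)<n_\kappa(K)\le1/h$, so $r_0(K)\le\Lambda(0,c)+c\,n_0(K)<V$.

Finally, if $\kappa=0$, then Theorem \ref{thm:main}(c) shows that $\theta>0$ and $V=V^o(h)$. Strict convexity gives $r_\theta(K)<r_{\theta/2}(K)\le r_0(K)\le V^o(h)$.
\end{proof}

\subsection{Explicit example}\label{sec:explicit}

Consider two symmetric stocks without transaction costs:
\[
L^0_t=\nu t+\rho W'_t-\tfrac\sigma2W_t,\qquad L^1_t=\nu t+\rho W'_t+\tfrac\sigma2W_t,\qquad\Gamma=0 .
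\]
Here $W,W'$ are independent Brownian motions and $\rho,\sigma>0$. The price ratio $S^1/S^0$ is the stock of the explicit example in \cite[Section 3.4]{CW}.

\begin{proposition}\label{prop:explicit}
Let $\theta>0$. For $b>0$ let $k$ be the smallest positive solution of $k\tan(kb)=\theta\tanh b$, and put $c=\log\cosh b+\theta^{-1}\log\cos(kb)$. Every $c>0$ arises in this way, and
\[
\Lambda(\theta,c)=\nu-\frac{\theta\rho^2}2+\frac{\sigma^2k^2}{8\theta},\qquad \Lambda(\theta,0)=\nu-\frac{\theta\rho^2}2+\frac{\sigma^2}8 .
\]
As $h\to0$, uniformly in $\kappa\in(0,\infty]$,
\begin{equation}\label{eq:asym}
\Lambda(\theta,0)-V(\theta,\kappa,h)=\frac{(1+\theta)\sigma^4}{192}\Big(\frac1h+\frac{\theta^2\rho^2}{2\kappa}\Big)^{-1}\big(1+O(h)\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $y=\frac12\log(\pi^1/\pi^0)$. Between trades, $dy=\frac\sigma2dW$ and $dG=\nu\,dt+\rho\,dW'+d\log\cosh y$. Put
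\[
f(y)=-\theta^{-1}\log\cos(ky)-\log\cosh y\quad(|y|\le b),\qquad f(y)=-c\quad(|y|>b).
\]
On $[0,b]$, the derivative $f'(y)=(k/\theta)\tan(ky)-\tanh y$ is strictly convex and vanishes at both ends. Hence $f\in C^1$, $c>0$, $-c\le f\le0$ and $f''(b-)\ge0$.

Let $\psi=f+\log\cosh$. For $|y|<b$ we have $\psi''-\theta\psi'^2=k^2/\theta$. For $|y|>b$ this expression equals $1-(1+\theta)\tanh^2y$. It decreases in $|y|$, and it is at most $k^2/\theta$ because $f''(b-)\ge0$. So It\^o's formula gives, for every strategy,
\begin{equation}\label{eq:ito}
G_T-cN_T+f(y_{T+})-f(y_0)\le\Big(\nu-\frac{\theta\rho^2}2+\frac{\sigma^2k^2}{8\theta}\Big)T+M_T+\frac\theta2\langle M\rangle_T ,
\end{equation}
where $M=\rho W'+\frac\sigma2\int\psi'(y)\,dW$. Equality holds if $y$ starts at $0$ and is reset to $0$ whenever $|y|=b$. Since $\psi'$ is bounded, $U_\theta(M_T+\frac\theta2\langle M\rangle_T)=0$. This proves the formula for $\Lambda(\theta,c)$.

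The fee $c$ is continuous in $b$. It tends to infinity with $b$, because $\cos(kb)$ is then of order $1/b$. We have $k^2<\theta$, and as $b\to0$ Taylor expansion gives
\[
\frac{k^2}\theta=1-\frac{1+\theta}3b^2+O(b^4),\qquad c=\frac{1+\theta}{12}b^4+O(b^6),
\]
uniformly for bounded $\theta>0$. So every $c>0$ occurs. Letting $c\downarrow0$ gives ``$\ge$'' in the formula for $\Lambda(\theta,0)$. The argument for \eqref{eq:ito} with $f=0$ gives ``$\le$''.

By Theorem \ref{thm:main}, the left side of \eqref{eq:asym} is the maximum over $c\ge0$ of
\[
\big[\Lambda(\theta_c,0)-\Lambda(\theta_c,c)\big]-\frac ch-\frac{\rho^2}2(\theta-\theta_c),\qquad\text{where }\theta-\theta_c=\frac{\theta\,\theta_c\,c}\kappa .
\]
The bracket is at most $\sigma^2/8$, and for small $c$ it equals $\sigma^2\sqrt{(1+\theta_c)c/48}\,(1+O(\sqrt c))$. The maximum is nonnegative, so a maximizer satisfies $c=O(h^2)$ and $\theta-\theta_c=O(h)$. In this range the expression equals
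\[
(1+O(h))\,A\sqrt c-(1+O(h))\,xc,\qquad A=\sigma^2\sqrt{\frac{1+\theta}{48}},\quad x=\frac1h+\frac{\theta^2\rho^2}{2\kappa}.
\]
The point $c=A^2/(4x^2)$ lies in the same range. Hence the maximum is $(1+O(h))A^2/(4x)$, which is \eqref{eq:asym}.
\end{proof}

The number $\theta^2\rho^2/2$ in \eqref{eq:asym} is the entropy rate of the scenario that the investor fears, in which $W'$ has drift $-\theta\rho$. In that scenario the budget \eqref{eq:budget} allows $\theta^2\rho^2/(2\kappa)$ additional trades per unit of time. So the common factor $W'$ affects the cost of the budget, although it never moves the portfolio weights.

\section{Numerical examples}\label{sec:num}

\subsection{The budget in the mean}

Take Example 1 of \cite{CW}, the one-stock model with $\mu=8\%$, $\sigma=40\%$ and $\gamma=0$, so that $\mu=\sigma^2/2$. Let $\theta>0$. With $M=\int\sigma\pi\,dW$ we have
\[
G_T=\int_0^T\Big(\mu\pi_t-\frac{1+\theta}2\sigma^2\pi_t^2\Big)dt+M_T+\frac\theta2\langle M\rangle_T .
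\]
Maximizing the integrand, and using narrow bands around the maximizer, gives $\Lambda(\theta,0)=\sigma^2/(8(1+\theta))$. By \cite[Section 3.4]{CW}, $V^o(h)=h^{-1}\log\cosh(\sigma\sqrt h/2)$. Therefore
\[
V(\theta,0,h)=\min\Big\{\frac{\sigma^2}{8(1+\theta)},\ \frac1h\log\cosh\frac{\sigma\sqrt h}2\Big\}.
\]
For relative risk aversion $2$, the unconstrained rate is $1\%$. It is attained under the budget for all $h$ up to about $242$ years. In this example, a bound on the mean number of trades does not reduce the long-run rate at any realistic frequency, which is a reason to work with $\kappa>0$. The hypothesis of Proposition \ref{prop:kink} holds here for every $\theta>0$.

\subsection{Comparison of the investors}

We return to the market of Subsection \ref{sec:explicit}, fix $\theta>0$ and $\kappa>0$, and let $h\to0$. We measure the loss against $\Lambda(\theta,0)$ in units of $(1+\theta)\sigma^4h/192$. By \eqref{eq:asym}, the optimal investor loses one unit.

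The $h$-investor of \cite{Rogers} restores equal weights at the multiples of $h$, which is admissible for every $\kappa$. Her rate is $\nu-\theta\rho^2/2+h^{-1}U_\theta(\log\cosh(\sigma W_h/2))$. A Taylor expansion shows that she loses three units. This is the familiar factor from the discretization of stochastic integrals, see \cite{AF}.

Finally, consider the symmetric constant boundary strategy that resets $y$ to $0$ at $|y|=b$. Its waiting times have Laplace transform $1/\cosh(2b\sqrt{2\lambda}/\sigma)$. As in the proof of Proposition \ref{prop:cb}, this gives $n_\kappa=\sigma^2\arcosh^2(e^\kappa)/(8\kappa b^2)$. The computation behind \eqref{eq:ito}, with $k$ now determined by $\cos(kb)=(\cosh b)^{-\theta}$, gives the loss $(1+\theta)\sigma^2b^2/48+O(b^4)$. So the narrowest admissible symmetric band loses $\arcosh^2(e^\kappa)/(2\kappa)$ units.

\begin{center}
\begin{tabular}{lcccc}
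\hline
limiting loss & $\kappa=0.1$ & $\kappa=1$ & $\kappa=5$ & $\kappa=\infty$\\
\hline
optimal investor & 1 & 1 & 1 & 1\\
narrowest symmetric band & 1.03 & 1.37 & 3.24 & not admissible\\
$h$-investor & 3 & 3 & 3 & 3\\
\hline
\end{tabular}
\end{center}

For $\kappa$ above about $4.5$ this band does worse than trading by the calendar, which reverses the ranking found in \cite{CW}. The optimal investor keeps the full advantage over the calendar, even when the budget has to hold on every path.

\end{document}
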